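# Constructing parity automata from partial conditions: the price of completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial condition (Bohn, Löding 2021) declares some infinity sets accepting and some rejecting, and leaves the others open. The known consistency algorithms extend it to a parity or Rabin condition whenever possible. We ask how far this method of completion reaches when additional states are allowed.

We show that it stops being optimal at two states. Suppose a deterministic parity automaton with $n$ states and $d$ priorities respects a partial condition over an arbitrary finite set of colors. For fixed $n\ge2$, a parity automaton for the best completion then has $\Theta(d^{2n-2})$ states in the worst case. In terms of the number $N$ of classified sets, the loss is quasi-polynomial. There are conditions for which $O(\log N)$ states suffice but every completion needs $N^{\Omega(\log N)}$, and an extension of the parity consistency algorithm always finds a completion with $(2n)^{O(\log^6N)}$ states. Finally, we give partial conditions with $c$ colors and exponentially many classified sets for which two memory states suffice in games, while every completion requires $2^{\Omega(c)}$.

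## 1 Introduction

Acceptance in automata on infinite words, and winning in the games used for reactive synthesis, usually depend on the set of colors seen infinitely often. If every such set is classified, one has a Muller condition, and the resources it requires can be read off its Zielonka tree [15]. The number of leaves is the size of a smallest deterministic parity automaton (DPA) for the condition [4], even if history-deterministic automata are admitted [5]. A second parameter of the tree is the memory needed to win games [8].

When an automaton is constructed from examples, only some infinity sets are classified. Bohn and Löding [1] formalize this by *partial conditions*, whose colors are the transitions of a transition system. Their algorithms $\mathsf{ParityCons}$ and $\mathsf{RabinCons}$ decide in polynomial time whether a partial condition extends to a parity or a Rabin condition. If no parity condition exists, one can still obtain a parity automaton by composing the transition system with a *separator*. This is a DPA that reads colors and answers correctly on all words whose infinity set is classified.

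A parity condition is a separator with one state, so $\mathsf{ParityCons}$ solves the first case of the problem of finding small separators. The natural way to continue is to complete the partial condition to a Muller condition with a small Zielonka tree, and then to apply the optimal construction of [4]. A separator, however, may accept one word and reject another with the same unclassified infinity set. We determine how much is lost by giving up this freedom.

The loss is not bounded by any function of the number of states. For separators with a fixed number $n\geq 2$ of states and $d$ priorities, the best completion needs $\Theta(d^{2n-2})$ states in the worst case, where the set of colors may grow with $d$. The lower bound holds for all completions, however they are computed.

Partial conditions that come from samples are given as lists, so we also measure the loss in the length $N$ of the list. Here the lower bound is $N^{\Omega(\log N)}$, already for separators with $O(\log N)$ states. Conversely, iterating $\mathsf{ParityCons}$ yields a completion whose size is quasi-polynomial in $N$ and in the size of a smallest separator. This algorithm does not need to know a separator.

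The same question arises for $\mathsf{RabinCons}$, which decides whether a player who can enforce an accepting set can always avoid the rejecting sets without memory. Again the method stops at the first step: two memory states can suffice for a partial condition although every completion needs memory exponential in the number of colors.

Earlier lower bounds in this area concern the difficulty of finding small objects. Minimizing the number of Rabin pairs is NP-hard for partial conditions [1] and on a fixed automaton [7]. Don't care words in deterministic $\omega$-automata are studied in [12], and [2] constructs DPAs from examples by a different method. Separating automata are also used to solve parity games on graphs of bounded size [3]. We are not aware of an earlier gap between separators and Muller completions, or of a corresponding gap for memory.

Section 2 fixes notation. Section 3 proves the lower bounds for parity automata and Section 4 the upper bounds. Section 5 treats memory, and Section 6 concludes. Two proofs are sketched in the main text and given in full in the appendix.

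## 2 Preliminaries

Let $C$ be a finite set of colors. For $w\in C^\omega$, let $\inf(w)$ be the set of colors occurring infinitely often in $w$. Logarithms have base 2.

A *partial condition* $\mathcal H=(\mathcal H_0,\mathcal H_1)$ consists of two disjoint families of nonempty subsets of $C$, called accepting and rejecting. We write $\mathcal H(X)=\sigma$ if $X\in\mathcal H_\sigma$ and call $\sigma$ the *class* of $X$. We also use $\mathcal H$ for the family $\mathcal H_0\cup\mathcal H_1$. A *Muller condition* $\mathcal F$ classifies all nonempty sets. It is a *completion* of $\mathcal H$ if it agrees with $\mathcal H$ on every set in $\mathcal H$.

A DPA $\mathcal A=(Q,C,q_0,\delta,\kappa)$ has a total transition function and priorities $\kappa:Q\times C\to\{0,\dots,d-1\}$. All states are assumed reachable. A run accepts if the *largest* priority seen infinitely often is even. This is equivalent to the convention of [1] by reversing the priorities. A *loop* is a nonempty closed walk, and its *parity* is its largest priority modulo 2.

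We say that $\mathcal A$ *separates* $\mathcal H$ if it accepts all $w$ with $\inf(w)\in\mathcal H_0$ and rejects all $w$ with $\inf(w)\in\mathcal H_1$. Equivalently, every loop whose color set $X$ lies in $\mathcal H$ has parity $\mathcal H(X)$. Let $\operatorname{sep}(\mathcal H)$ be the least number of states of a separator, and put
$$\operatorname{comp}(\mathcal H)=\min\{\operatorname{sep}(\mathcal F):\mathcal F\text{ is a completion of }\mathcal H\}.$$
Clearly $\operatorname{sep}(\mathcal H)\le\operatorname{comp}(\mathcal H)$. We call $\mathcal H$ *parity-consistent* if $\operatorname{sep}(\mathcal H)=1$, in which case also $\operatorname{comp}(\mathcal H)=1$.

A nonempty set $S\subseteq Q$ is *$X$-closed* if $\delta(S,X)\subseteq S$. Every $X$-closed set contains an inclusion-minimal one, and distinct minimal ones are disjoint. If $X\neq\emptyset$ and $S$ is minimal, then each state of $S$ lies on a loop that uses exactly the transitions $S\times X$. We write $\operatorname{cl}_{\mathcal A}(X)$ for the least size of an $X$-closed set.

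An *arena* is a finite directed graph without dead ends whose vertices belong to Eve or Adam. Each edge has at most one color, and each cycle has a colored edge. Strategies update their memory along edges. Let $\operatorname{mem}(\mathcal H)$ be the least $k$ with the following property: whenever Eve can enforce an infinity set in $\mathcal H_0$ from a vertex of an arena, she can enforce one outside $\mathcal H_1$ with $k$ memory states. For Muller conditions this is the usual memory requirement.

The *Zielonka tree* of $\mathcal F$ has root $C$. The children of a node $X$ are the maximal nonempty subsets of $X$ of the opposite class. We use the following known results.

**Theorem 1.**

1. [1] Parity-consistency is decidable in polynomial time, and a consistent priority map can be computed if one exists. A partial condition has a Rabin completion if and only if no accepting set is a union of rejecting sets.
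2. [4, 5] For a Muller condition $\mathcal F$, the Zielonka tree has exactly $\operatorname{sep}(\mathcal F)$ leaves. A DPA of this size can be computed from the tree in polynomial time.
3. [8], see also [6]. Assign 1 to the leaves of the tree, the sum over the children to accepting inner nodes, and the maximum to rejecting inner nodes. The value of the root is $\operatorname{mem}(\mathcal F)$.
4. [11, 15] If Eve wins a Rabin game, she has a positional winning strategy.

## 3 Lower Bounds

All lower bounds in this section rest on one inequality. Let $\mathcal F:2^C\to\{0,1\}$ be a map. We regard Muller conditions as such maps by giving $\emptyset$ an arbitrary value. An *$\mathcal F$-measure* is a monotone function $\mu:2^C\to\mathbb R_{>0}$ such that
$$\mathcal F(X)=\mathcal F(Y)\ne\mathcal F(X\cup Y)\quad\Longrightarrow\quad\mu(X\cup Y)\ge\mu(X)+\mu(Y).\tag{1}$$
The next lemma is the disjointness argument behind the optimality proof in [4].

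**Lemma 2.** If a DPA $\mathcal B$ separates a Muller condition $\mathcal F$, then $\operatorname{cl}_{\mathcal B}$ is an $\mathcal F$-measure. Its values lie between 1 and the number of states of $\mathcal B$.

*Proof.* Only (1) needs an argument. Its premise implies that $X$ and $Y$ are nonempty. Inside a smallest $(X\cup Y)$-closed set, choose a minimal $X$-closed set and a minimal $Y$-closed set. If they shared a state, we could concatenate loops with color sets $X$ and $Y$ at that state. The result would have color set $X\cup Y$ and parity $\mathcal F(X)$, a contradiction. So the two sets are disjoint. ∎

In our applications the class of the union is chosen by the completion. We therefore prepare an instance of (1) for each choice.

**Lemma 3.** Let $\mu$ be an $\mathcal F$-measure. Suppose that $U\subseteq U'$ and $W\subseteq W'$ satisfy
$$\mathcal F(U)\ne\mathcal F(U'),\qquad \mathcal F(W)\ne\mathcal F(W'),\qquad U\cup W=U'\cup W'.$$
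Then $\mu(U\cup W)\ge\mu(U)+\mu(W)$.

*Proof.* One of $U,U'$ and one of $W,W'$ have the class opposite to that of $U\cup W$. Their union is $U\cup W$. Apply (1) and monotonicity. ∎

Repeating this step along a chain turns a sum into a factor.

**Lemma 4.** Let $\mu$ be an $\mathcal F$-measure. Let $K_0\subseteq\dots\subseteq K_{2T}$ and $B_1,\dots,B_k$ be color sets with $K_{2T}\setminus K_0\subseteq B_1\cup\dots\cup B_k$. Suppose that
$$\mathcal F(K_t)=\mathcal F(B_i\cup K_t)=t\bmod 2\qquad\text{for all }i,t.$$
Then $\mu(B_i\cup K_{2T})\ge\frac Tk\,\mu(K_0)$ for some $i$.

*Proof.* Fix $t\in\{0,2,\dots,2T-2\}$ and pass from $K_{t+1}$ to $K_{t+2}$ by adding one color at a time. At some step, from $W$ to $W'=W\cup\{c\}$, the class changes. Choose $i$ with $c\in B_i$. Lemma 3 applies with $U=B_i\cup K_t$ and $U'=B_i\cup K_{t+1}$. Together with monotonicity it gives
$$\mu(B_i\cup K_{t+2})\ge\mu(B_i\cup K_t)+\mu(K_0).$$
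Some $i$ is chosen for at least $T/k$ values of $t$. For the other values, $\mu(B_i\cup K_t)$ does not decrease. ∎

**Conditions with few sets.** In our first construction every state has its own clock. We classify only sets in which all clocks that can be observed show the same time.

Let $n\ge2$, $T\ge1$ and $D=2T(n-1)$. The automaton $\mathcal A_{n,T}$ has state set $\mathbb Z_n$ and two kinds of colors.

- For $i\in\mathbb Z_n$ and $0\le t\le D$, the color $\tau(i,t)$ fixes every state. Its priority is $t$ at state $i$ and 0 elsewhere.
- The color $e_i$ moves $i$ to $i+1$ and fixes all other states. Its priority is always 0.

Put $B_i=\{e_i\}\cup\{\tau(i,t):t\le D\}$. For nonempty $I\subseteq\mathbb Z_n$ and $0\le t\le D$, let
$$X(I,t)=\{\tau(i,s):i\in I,\ s\le t\}\cup\bigcup_{i\notin I}B_i .$$
The partial condition $\mathcal H_{n,T}$ gives $X(I,t)$ the class $t\bmod2$. It consists of $(2^n-1)(D+1)$ sets over $n(D+2)$ colors.

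**Theorem 5.** We have $\operatorname{sep}(\mathcal H_{n,T})\le n$ and $\operatorname{comp}(\mathcal H_{n,T})\ge T^{n-1}/n!$.

*Proof.* Consider a loop of $\mathcal A_{n,T}$ with color set $X(I,t)$. Since $I\neq\emptyset$, the available transitions between distinct states contain no cycle. The loop therefore stays at one state $j$. We have $j\in I$, because otherwise the loop would read $e_j$ and leave $j$. Its largest priority is thus $t$, and $\mathcal A_{n,T}$ is a separator.

Now let $\mu$ be the measure that Lemma 2 gives for a DPA of any completion. Let $|I|\ge2$, and let $t_0\le D-2T$ be even. Apply Lemma 4 to $K_t=X(I,t_0+t)$ and the sets $B_i$ with $i\in I$. Its assumptions hold because $B_i\cup K_t=X(I\setminus\{i\},t_0+t)$. For some $i\in I$ we obtain
$$\mu\big(X(I\setminus\{i\},t_0+2T)\big)\ge\frac T{|I|}\,\mu\big(X(I,t_0)\big).$$
Start with $I=\mathbb Z_n$ and $t_0=0$, and apply this $n-1$ times. ∎

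The choices $n=2$ and $T=2^n$, respectively, give the two parts of the following corollary. In the second case $\log N=2n+O(\log n)$, and the lower bound is $2^{n^2-O(n\log n)}$.

**Corollary 6.** There are partial conditions with $\operatorname{sep}(\mathcal H)=2$ and arbitrarily large $\operatorname{comp}(\mathcal H)$. For infinitely many $N$, there is a partial condition with $N$ sets and at most $N$ colors such that
$$\operatorname{sep}(\mathcal H)=O(\log N)\qquad\text{and}\qquad\operatorname{comp}(\mathcal H)\ge N^{(1/4-o(1))\log N}.$$

**The optimal exponent.** Above, a factor proportional to $T$ was gained each time a state became transient. We now gain a second factor when that state becomes recurrent again.

For a finite set $Q$, let $C(Q,D)$ be the set of all maps $Q\to Q\times\{0,\dots,D\}$. Such a map specifies a successor and a priority for each state. This defines a DPA $\mathcal U(Q,D)$ with states $Q$ and colors $C(Q,D)$. Let $\mathcal H(Q,D)$ be the largest partial condition that it separates: a nonempty set $X$ has class $\sigma$ if all loops with color set $X$ have parity $\sigma$.

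**Theorem 7.** Let $|Q|=n$, $T\geq1$ and $D=4T(n-1)$. Then $\mathcal H(Q,D)$ has a separator with $n$ states and $D+1$ priorities, and
$$\operatorname{comp}(\mathcal H(Q,D))\ge T^{2n-2}/n!.$$

*Proof.* By Lemma 2, it suffices to prove the following for every map $\mathcal F$ extending $\mathcal H(Q,D)$ and every $\mathcal F$-measure $\mu$:
$$\mu(C(Q,D))\ge\frac{T^{2n-2}}{n!}\,\mu(\emptyset).\tag{2}$$
We use induction on $n$. For $n=1$ this is monotonicity, so let $n\ge2$.

*Step 1: making a state transient.* Let $\tau(j,t)$ act as before, and put $K_t=\{\tau(j,s):j\in Q,\ s\le t\}$ for $t\le 2T$. For each state $i$ fix a state $i^+\ne i$. For $0\le s\le D$, let $e(i,s)$ move $i$ to $i^+$ with priority $s$ and fix all other states with priority 0.

Choose a number $s_i\le D$ for each $i$, and put
$$B_i=\{e(i,s_i)\}\cup\{\tau(i,t):t\le2T\}.$$
A loop with color set $K_t$ stays at one state. A loop with color set $B_i\cup K_t$ stays at one state other than $i$. In both cases its largest priority is $t$. By Lemma 4, some $i$ satisfies
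$$\mu\big(K_{2T}\cup\{e(i,s)\}\big)\ge\frac Tn\,\mu(\emptyset)\tag{3}$$
with $s=s_i$. In fact, some $i$ satisfies (3) for *all* $s\le D$, since otherwise we could have chosen a violating $s_i$ for each $i$. Fix such a state $i$.

*Step 2: the remaining states.* Let $Q'=Q\setminus\{i\}$ and $D'=D-4T$. Define an injection $\iota:C(Q',D')\to C(Q,D)$ as follows. On $Q'$, the color $\iota(c)$ acts like $c$ with all priorities raised by $2T$. It fixes $i$ with priority 0.

For a given $s$, put $Z=K_{2T}\cup\{e(i,s)\}$ and define
$$\mathcal F'(X)=\mathcal F(Z\cup\iota(X)),\qquad\mu'(X)=\mu(Z\cup\iota(X)).$$
The map $X\mapsto Z\cup\iota(X)$ preserves binary unions, so $\mu'$ is an $\mathcal F'$-measure.

We check that $\mathcal F'$ extends $\mathcal H(Q',D')$. Let $X$ have class $\sigma$ in $\mathcal H(Q',D')$, and take a loop with color set $Z\cup\iota(X)$. None of these colors enters $i$ from another state, and $e(i,s)$ leaves $i$. Hence the loop lies in $Q'$. There the colors of $Z$ are self-loops of priority at most $2T$, while the colors of $\iota(X)$ have priority at least $2T$. Deleting the steps with colors outside $\iota(X)$ therefore preserves the largest priority. What remains is a loop of $\mathcal U(Q',D')$ with color set $X$, with priorities raised by $2T$. Its parity is $\sigma$, as required.

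Let $G=K_{2T}\cup\iota(C(Q',D'))$. Since $\mu'(\emptyset)=\mu(Z)$, the induction hypothesis and (3) give
$$\mu\big(G\cup\{e(i,s)\}\big)\ge a:=\frac{T^{2n-3}}{n!}\,\mu(\emptyset)\qquad\text{for all }s\le D.\tag{4}$$
Every color in $G$ fixes $i$, maps $Q'$ into $Q'$, and has priorities at most $D-2T$.

*Step 3: making the state recurrent.* Let $r$ send every state to $i$ with priority 0. Let $\gamma_t$ fix every state with priority $t$. For $t\in\{D-2T,D-2T+2,\dots,D-2\}$, consider the following sets.

| Color set | Largest priority of every loop with this color set |
|---|---|
| $U=C(Q,t)$ | $t$ |
| $U'=U\cup\{\gamma_{t+1}\}$ | $t+1$ |
| $W=G\cup\{e(i,t+2),\gamma_{t+1}\}$ | $t+1$ |
| $W'=W\cup\{r\}$ | $t+2$ |

The first two rows hold because $\gamma_t\in U$ and $\gamma_{t+1}\in U'$. A loop with color set $W$ avoids $i$, as in Step 2, which gives the third row. A loop with color set $W'$ visits $i$ because it reads $r$. It cannot stay at $i$ because it reads $e(i,t+2)$. The only transition by which it can leave $i$ has priority $t+2$, which gives the last row.

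Since $r\in U$ and $\gamma_{t+1}\in W$, we have $U\cup W=U'\cup W'\subseteq C(Q,t+2)$. Lemma 3 and (4) yield
$$\mu(C(Q,t+2))\ge\mu(C(Q,t))+a.$$
Summing over the $T$ values of $t$ proves (2). ∎

## 4 Completion Algorithms

We describe completions by a variant of decision lists [13]. A *rule* $(\mathcal Y,\kappa)$ consists of a nonempty family $\mathcal Y$ of color sets and a map $\kappa:C\to\{0,\dots,d-1\}$. We require that $\mathcal Y$ has one member or that $\kappa$ is constant. A set $X$ *matches* the rule if $X\subseteq Y$ for some $Y\in\mathcal Y$.

A *rule list* is a sequence of rules whose last rule has $\mathcal Y=\{C\}$. The *leader* of a nonempty set $X$ is the first rule that it matches. The list defines the Muller condition $\mathcal F(X)=\max\kappa(X)\bmod2$, where $\kappa$ belongs to the leader of $X$.

**Lemma 8.** Suppose the families of a rule list have $m$ members in total, and the sets of any inclusion chain have at most $r$ different leaders. Then the Zielonka tree of its condition has at most $(dm)^{r-1}$ leaves. The tree can be computed in time polynomial in its size, in $d$, and in the size of the list.

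*Proof.* Let $X'$ be a child of $X$, with leader $(\mathcal Y,\kappa)$. Choose $Y\in\mathcal Y$ containing $X'$, and let $p=\max\kappa(X')$. The set
$$X''=\{c\in X\cap Y:\kappa(c)\le p\}$$
contains $X'$ and matches the same rule. It matches no earlier rule, since $X'$ does not. Hence it has the class of $X'$, and $X'=X''$ by maximality. The children of $X$ can thus be found among $dm$ candidates, which proves the algorithmic claim.

For a fixed rule and a fixed $Y$ the candidates are nested, so at most one of them is a child. If the leader of $X$ has a constant map, no child has the same leader. Otherwise at most one child does, and its value $p$ is smaller. Moreover, passing to a subset never moves the leader to a later rule.

Hence $X$ and its descendants with the same leader form a path of at most $d$ nodes. Each of these has at most $m-1$ other children, all with earlier leaders. Let $\lambda_k$ be the largest number of leaves of a subtree with at most $k$ leaders on each branch. Then $\lambda_1=1$ and $\lambda_k\le1+d(m-1)\lambda_{k-1}\le dm\,\lambda_{k-1}$. ∎

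**Completion from a separator.** Given a separator, we classify a color set by the behavior of the automaton on a smallest closed set of states.

**Theorem 9.** If $\mathcal H$ has a separator with $n$ states and $d$ priorities, then $\operatorname{comp}(\mathcal H)\le(2^nd)^{2n-2}$.

*Proof.* For each nonempty $S\subseteq Q$, form the rule $(\{Y_S\},\kappa_S)$ with
$$Y_S=\{c:\delta(S,c)\subseteq S\},\qquad\kappa_S(c)=\max_{q\in S}\kappa(q,c).$$
Order the rules by increasing $|S|$, breaking ties arbitrarily. The leader of $X$ then comes from a minimal $X$-closed set $S(X)$. Some loop uses exactly the transitions $S(X)\times X$, so the list defines a completion of $\mathcal H$.

Let $X'\subseteq X$. Both $S(X)$ and $S(X')$ are $X'$-closed. By minimality, $S(X')$ is contained in $S(X)$ or disjoint from it. The leaders along a chain thus form a laminar family of nonempty subsets of $Q$, and such a family has at most $2n-1$ members. Apply Lemma 8. ∎

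Theorem 7 with $T=\lfloor(d-1)/(4n-4)\rfloor$ shows that the exponent is exact.

**Corollary 10.** Fix $n\ge2$. Among all partial conditions, over arbitrary finite color sets, that have a separator with $n$ states and $d$ priorities, the maximum of $\operatorname{comp}(\mathcal H)$ is $\Theta(d^{2n-2})$.

**Completion from a list of sets.** Now only $\mathcal H$ is given. We sort its sets by how deeply failures of parity-consistency are nested inside them. This parameter plays a role similar to the rank of decision trees in [9]. Subfamilies inherit their classes from $\mathcal H$. Put $\mathcal H^0=\mathcal H$ and
$$\mathcal H^{\ell+1}=\big\{Y\in\mathcal H:\{X\in\mathcal H^\ell:X\subseteq Y\}\text{ is not parity-consistent}\big\}.$$
Each $\mathcal H^\ell$ is upward closed in $\mathcal H$, and $\mathcal H^{\ell+1}\subseteq\mathcal H^\ell$. The sequence reaches $\emptyset$ by Lemma 14 in the appendix. The *level* of $Y$ is the largest $\ell$ with $Y\in\mathcal H^\ell$.

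A set in $\mathcal H$ can be classified by a priority map computed for any superset of the same level. To keep the number of leaders on a chain small, the algorithm selects among these supersets by geometric sampling, as in [10].

> **Algorithm $\mathsf{Complete}$**
>
> **Input:** A partial condition $\mathcal H$ with $N\ge2$ sets.
>
> **Output:** A DPA for a completion of $\mathcal H$.
>
> 1. Set $b=\lfloor\log N\rfloor+1$ and $K=2b+1$. Compute all levels using $\mathsf{ParityCons}$.
> 2. For each $Y\in\mathcal H$, of level $\ell$, compute a priority map $\kappa_Y$ consistent with $\{X\in\mathcal H^\ell:X\subseteq Y\}$.
> 3. Give the sets of $\mathcal H$ independent heights in $\{0,\dots,b\}$, with $\Pr[\text{height}\ge j]=2^{-j}$. Repeat until the following holds for every $X\in\mathcal H$: among the supersets of $X$ of the same level, at most $K$ have the greatest height.
> 4. Group the sets into *blocks* of equal level and height. Order the blocks by increasing level, and within a level by decreasing height.
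> 5. For each block in turn, list an *overflow rule*, followed by the rules $(\{Y\},\kappa_Y)$ for its members $Y$. The overflow rule has the constant map 0, and its family consists of all intersections of $K+1$ distinct members of the block. Omit it if there are none.
> 6. Append the rule $(\{C\},0)$ and return the DPA of the resulting Zielonka tree.

**Theorem 11.** For a partial condition $\mathcal H$ with $N\ge2$ sets, $\mathsf{Complete}$ returns a DPA for a completion of $\mathcal H$ with at most
$$(2\operatorname{sep}(\mathcal H))^{O(\log^6N)}$$
states. Its expected running time is polynomial in this bound and the input size.

*Proof (sketch).* In any separator, the least size of a set of states that is closed under a member of $\mathcal H^\ell$ doubles when $\ell$ grows by $b^2$. This bounds the number of levels. The overflow rules ensure that a chain has at most $K+1$ leaders in each block, so Lemma 8 applies. The full proof is in Appendix A. ∎

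By Corollary 6, this bound cannot be replaced by a polynomial in $N$, $|C|$ and $\operatorname{sep}(\mathcal H)$.

## 5 Memory in Games

If $\operatorname{mem}(\mathcal H)=1$, then $\mathsf{RabinCons}$ finds a completion with memory 1. Indeed, suppose that an accepting set is a union of rejecting sets. Take an arena in which Eve repeatedly chooses, at one central vertex, among cycles carrying these rejecting sets. She can enforce the accepting set, but every positional strategy produces a rejecting one. The claim now follows from Theorem 1(1) and 1(4).

For two memory states the corresponding statement fails by an exponential factor.

**Theorem 12.** For every $s\ge1$ there is a partial condition $\mathcal H$ over $O(s)$ colors such that $\operatorname{mem}(\mathcal H)=2$ and $\operatorname{mem}(\mathcal F)\ge2^s$ for every completion $\mathcal F$.

*Proof (sketch).* There are $s$ pairs of colors, and Eve has to see both colors of some pair infinitely often. Further colors describe the entries of a word of an error-correcting code. Each accepting set identifies one codeword, and this codeword tells Eve which pair to use. One bit of memory then suffices.

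A completion with small memory must also accept many sets that contain too few entries to identify a codeword. One such fragment is compatible with all $s$ pairs, and this creates an accepting set with $2^s$ maximal rejecting subsets. The full proof is in Appendix B. ∎

The conditions in this construction classify exponentially many sets. A Zielonka tree over $c$ colors has at most $c!$ leaves, so the bound $2^{\Omega(c)}$ is optimal up to a logarithmic factor in the exponent.

## 6 Conclusion

The algorithms of [1] complete a partial condition without loss when one state suffices, both for parity automata and for memory in games. We have shown that neither statement extends to two states. For parity automata with a fixed number $n$ of states, the worst-case price of completion is $\Theta(d^{2n-2})$. For explicitly listed conditions it is superpolynomial but at most quasi-polynomial, and the upper bound is achieved by an algorithm based on $\mathsf{ParityCons}$.

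We have not determined the best power of the logarithm in Theorem 11. It also remains open whether there is an efficient construction of small separators that avoids completion, and whether the bound in Theorem 12 can be raised to $2^{\Omega(c\log c)}$.

## A Completion Algorithms: Full proof of Theorem 11

Fix a separator $\mathcal A$ with $n=\operatorname{sep}(\mathcal H)$ states and write $\operatorname{cl}=\operatorname{cl}_{\mathcal A}$. Recall that $2^b>N$. We first show that a failure of parity-consistency forces closed sets to grow.

**Lemma 13.** If $Z\subseteq Y$ and $\operatorname{cl}(Y)<2\operatorname{cl}(Z)$, then $\{X\in\mathcal H:Z\subseteq X\subseteq Y\}$ is parity-consistent.

*Proof.* Let $S$ be a smallest $Y$-closed set. It is too small to contain two disjoint $Z$-closed sets, so it contains exactly one minimal $Z$-closed set. Fix a state $q$ in that set. Then $q$ is reachable from every state of $S$ by a word over $Z$.

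For $c\in Y$, choose $z_c\in Z^*$ such that $cz_c$ leads from $q$ to $q$. Let $\pi(c)$ be the largest priority on this loop. If $Z\subseteq X\subseteq Y$, concatenating these loops for all $c\in X$ gives a loop with color set exactly $X$. Its largest priority is $\max\pi(X)$. So $\pi$, extended arbitrarily outside $Y$, is a consistent priority map. ∎

Lemma 13 needs a common subset $Z$, which the definition of the levels does not provide. We obtain one by a halving argument of the kind used for missing item finding in data streams [14].

**Lemma 14.** We have $\mathcal H^h=\emptyset$ for $h=b^2(\lfloor\log n\rfloor+1)$.

*Proof.* For nonempty $\mathcal H^\ell$, put $m_\ell=\min\{\operatorname{cl}(X):X\in\mathcal H^\ell\}$. Since $1\le m_\ell\le n$, it suffices to show that $\operatorname{cl}(Y_0)\ge2m_\ell$ for all $Y_0\in\mathcal H^{\ell+b^2}$. Suppose that some $Y_0$ violates this.

We claim that for every $Y\in\mathcal H^{k+1}$ with $Y\subseteq Y_0$ and every $Z\in\mathcal H^\ell$, there is an $X\in\mathcal H^k$ with $X\subseteq Y$ and $Z\not\subseteq X$. Otherwise, all members of the nonempty family $\{X\in\mathcal H^k:X\subseteq Y\}$ lie between $Z$ and $Y_0$. This family is then parity-consistent by Lemma 13, contradicting $Y\in\mathcal H^{k+1}$.

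For $X\in\mathcal H$, let $R(X)=\{Z\in\mathcal H^\ell:Z\subseteq X\}$. Let $k\ge\ell$, and let $Y\in\mathcal H^{k+b}$ be a subset of $Y_0$. Then $Y\in R(Y)$, so $R(Y)$ is nonempty. Call a set $X\in\mathcal H$ with $X\subseteq Y$ *heavy* if $|R(X)|\ge|R(Y)|/2$.

Draw $Z_1,\dots,Z_b$ independently and uniformly from $R(Y)$. A given heavy set contains none of them with probability at most $2^{-b}<1/N$. Hence they can be chosen so that each heavy set contains at least one. Applying the claim successively to $Z_1,\dots,Z_b$ gives an $X\in\mathcal H^k$ with $X\subseteq Y$ that contains none of them. Thus $|R(X)|<|R(Y)|/2$.

Starting from $Y_0$, perform this halving $b$ times. We reach an $X\in\mathcal H^\ell$ with $|R(X)|<N/2^b<1$. But $X\in R(X)$, a contradiction. ∎

**Lemma 15.** Each attempt in Step 3 of $\mathsf{Complete}$ succeeds with probability at least $1/2$.

*Proof.* Fix $X\in\mathcal H$, and let $I$ be the family of its supersets of the same level. Consider the event that the greatest height in $I$ is $j$ and is attained more than $K$ times.

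For $j<b$, condition on which members of $I$ have height at least $j$. If there are more than $K$ of them, the probability that none has greater height is at most $2^{-K}$. For $j=b$, the event has probability at most
$$\binom N{K+1}2^{-b(K+1)}\le\frac1{(K+1)!}\le2^{-K}.$$
Summing over $X$ and $j$ gives at most $N(b+1)2^{-K}\le1/2$. ∎

*Proof of Theorem 11.* We first show that the list defines a completion. Let $X\in\mathcal H$ have level $\ell$. Its supersets in $\mathcal H$ have level at least $\ell$, and $X$ is one of them. So the first block containing a superset of $X$ has level $\ell$. By Step 3, this block contains at most $K$ supersets of $X$, and $X$ does not match its overflow rule. The leader of $X$ is therefore $(\{Y\},\kappa_Y)$ for some $Y\supseteq X$ of level $\ell$. It classifies $X$ correctly by Step 2.

Next consider any chain of nonempty color sets and any block. Suppose some set of the chain is led by the rule of a member of the block, and let $X$ be the smallest such set. Every member of the block whose rule leads a set of the chain contains $X$. There are at most $K$ such members, because $X$ does not match the overflow rule. So the block contributes at most $K+1$ leaders. By Lemma 14, the chain has at most
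$$r=h(b+1)(K+1)+1=O(b^4\log(2n))$$
leaders.

The families of the list have $m\le N^{K+1}+N+1$ members in total. We may also take $d\le2N+2$. To see this, let $p_1<\dots<p_k$, with $k\le N$, be the maxima of $\kappa_Y$ on the sets it has to classify. Replace each priority $p\le p_k$ by $2j+(p_j\bmod2)$, where $j$ is least with $p\le p_j$. Replace all larger priorities by 0. This preserves the required classifications.

Thus $\log(dm)=O(b^2)$. By Lemma 8, the Zielonka tree has at most $2^{O(b^6\log(2n))}$ leaves, and Theorem 1(2) gives the claimed DPA. The running time follows from Theorem 1 and Lemmas 8, 14 and 15. ∎

## B Memory in Games: Full proof of Theorem 12

Put $g=30s$ and $m=40g$. Fix a binary linear code of length $m$ such that the code and its dual both have minimum distance greater than $4g$. Such a code exists by the usual Gilbert–Varshamov argument. A fixed nonzero vector lies in a random subspace of dimension $m/2$ with probability at most $2^{-m/2}$, and the same holds for the dual. There are at most $2^{0.47m}$ vectors of weight at most $m/10$, and $2\cdot2^{-0.03m}<1$.

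By the dual distance, the projection of the code to any set of at most $4g$ coordinates is surjective. For $1\le i\le s$, let $U_i$ be the set of codewords whose first $s$ coordinates form the $i$-th unit vector. We say that these codewords have *type* $i$, and put $U=U_1\cup\dots\cup U_s$.

The colors are the pairs $(j,\beta)$ with $1\le j\le m$ and $\beta\in\{0,1\}$, together with $E=\{x_1,y_1,\dots,x_s,y_s\}$. For $u\in U$, put
$$P_u=\{(j,u_j):1\le j\le m\},\qquad Y_u=P_u\cup E.$$
Define $\mathcal H$ on nonempty sets $X$ as follows.

- $X\in\mathcal H_0$ if $X\subseteq Y_u$ for exactly one $u\in U$, and $\{x_i,y_i\}\subseteq X$ for the type $i$ of this $u$.
- $X\in\mathcal H_1$ if $X$ contains none of the sets $\{x_i,y_i\}$.

**Lemma 16.** We have $\operatorname{mem}(\mathcal H)\le2$.

*Proof.* As in [6], we let Eve control her memory in an auxiliary Rabin game. Extend the arena by a bit, which Eve may flip after each edge. The $i$-th Rabin pair requires infinitely many flips, and that all but finitely many of them go from 0 to 1 after color $x_i$ or from 1 to 0 after color $y_i$. A play satisfying this pair sees both $x_i$ and $y_i$ infinitely often, so its infinity set is outside $\mathcal H_1$.

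Suppose Eve can enforce $\mathcal H_0$ in the original arena. In the extended arena she follows that strategy and maintains a candidate $u\in U$. Whenever a color outside $Y_u$ occurs, she passes to the next candidate in a fixed cyclic order. While the candidate has type $i$, she flips from 0 to 1 exactly after $x_i$ and from 1 to 0 exactly after $y_i$.

The infinity set $X$ of the play lies in $\mathcal H_0$. The candidate therefore stabilizes at the unique $u$ with $X\subseteq Y_u$, and the Rabin pair for its type is satisfied. So Eve wins the Rabin game. By Theorem 1(4) she wins it positionally, which gives a strategy with two memory states in the original arena. ∎

**Lemma 17.** Every completion $\mathcal F$ of $\mathcal H$ satisfies $\operatorname{mem}(\mathcal F)\ge2^s$.

*Proof.* Suppose that $M=\operatorname{mem}(\mathcal F)<2^s$. Restricting the set of colors does not increase the memory requirement. By Theorem 1(3), every accepting set therefore has at most $M$ maximal rejecting subsets.

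Let $u\in U_i$ and $\{x_i,y_i\}\subseteq B\subseteq E$. Then $P_u\cup B\in\mathcal H_0$. Suppose $Z\subseteq P_u$ and $Z\cup B$ is rejecting. It lies in a maximal rejecting subset $Z'\cup B$ of $P_u\cup B$, with $Z'\subseteq P_u$. Since $Z'\cup B\notin\mathcal H_0$, we have $Z'\subseteq P_v$ for some $v\in U\setminus\{u\}$. Choosing one $v$ for each such maximal subset gives a set $V(u,B)\subseteq U\setminus\{u\}$ of size at most $M$ with
$$Z\subseteq P_u,\ \ Z\cup B\text{ rejecting}\quad\Longrightarrow\quad Z\subseteq P_v\text{ for some }v\in V(u,B).\tag{5}$$

Draw $g$ coordinates independently and uniformly from $\{s+1,\dots,m\}$, and let $J$ be the set of coordinates drawn. Choose $z\in\{0,1\}^J$ uniformly, and put $Z=\{(j,z_j):j\in J\}$. For each $i$, choose $u^i$ uniformly among the words of $U_i$ that agree with $z$ on $J$.

The projection of the code to $\{1,\dots,s\}\cup J$ is linear and surjective. Hence these choices are possible, and each $u^i$ on its own is uniform on $U_i$ and independent of $J$. By construction, $Z\subseteq P_{u^i}$ for all $i$.

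Two distinct codewords differ in at least $4g-s\ge3g$ of the last $m-s$ coordinates. They agree on $J$ with probability at most
$$(1-3/40)^g\le2^{-g/10}=2^{-3s}.$$
Let $B\subseteq E$ contain $\{x_i,y_i\}$. Conditioning on $u^i$ and using (5), we obtain
$$\Pr[Z\cup B\text{ is rejecting}]\le M2^{-3s}<4^{-s}.$$

There are only $4^s$ subsets of $E$. So there is a choice of $Z$ for which $Z\cup B$ is accepting whenever $B$ contains some $\{x_i,y_i\}$. In particular, $Z\cup E$ is accepting.

Now let $B$ contain exactly one color from each $\{x_i,y_i\}$. Then $Z\cup B\in\mathcal H_1$, and all its proper supersets within $Z\cup E$ are accepting. Thus $Z\cup E$ has at least $2^s>M$ maximal rejecting subsets, a contradiction. ∎

The construction uses $2m+2s=O(s)$ colors. Finally, $\operatorname{mem}(\mathcal H)\ne1$, since otherwise the observation at the start of Section 5 would give a completion with memory 1. Together with Lemmas 16 and 17, this proves Theorem 12. ∎
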